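# Exact minimax rates for non-equally spaced wavelet regression when signal and noise are dominated by the design density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pointwise estimation of a regression function $m$ on the real line when the design density $f$ is unknown and may vanish. As in Pensky and Vidakovic (2001), both $|m|$ and $\mathbb E(Y^2\mid X)$ are bounded by multiples of $f$. If $m$ and $f$ have Hölder smoothness $s>0$ and $\gamma\ge0$, we prove that the minimax mean squared error has exact order $n^{-2s/(2s+1)}$ for $\gamma\ge s/(s+1)$, and $n^{-2s(2\gamma+1)/((3s+1)(\gamma+1))}$ for smaller $\gamma$. A wavelet series estimator that is linear in the responses attains both rates. When smoothness of $f$ is replaced by the conditions of Pensky and Vidakovic on a pilot density estimator, a variant of our estimator improves their bound by a power of $n$ for all parameter values. The result for Hölder designs is proved in every dimension and for a range of power-type domination conditions.

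*Key words and phrases:* Heteroscedastic noise, minimax rate, moment matching, random design, vanishing density, wavelets.

## 1. Introduction

The accuracy with which a regression function can be recovered at a point depends on how many observations fall nearby and on how noisy they are. Classical wavelet theory keeps both quantities constant in space. With a random design on an unbounded domain both may vary by orders of magnitude, and neither is usually known.

Several methods carry wavelet estimators over to non-equally spaced data. They include interpolation (Hall and Turlach (1997)), binning (Antoniadis and Pham (1998), Hall *et al.* (1998)), warping (Kerkyacharian and Picard (2004)) and local least squares in a multiresolution space (Monnier (2012)). For a design density bounded above and away from zero, Monnier obtains the usual rate without any smoothness of the density. Efromovich (2013) gives sharp results for heteroscedastic noise when the density and the scale are bounded above and away from zero. Densities with zeros are treated by Gaïffas (2005, 2009) and Antoniadis *et al.* (2014). In those papers the noise level does not decrease with the density, and the rates deteriorate near the zeros.

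Pensky and Vidakovic (2001) work on the whole line and put no lower bound on the density $f$. They assume instead that $|m|$ and $\mathbb E(Y^2\mid X)$ are at most constant multiples of $f$. For known $f$, inverse-density weighting is natural under such conditions; see also Theorem 3.5 of arXiv:2612.13351. For unknown $f$, Pensky and Vidakovic divide by a pilot estimator whose mean squared error is $O(n^{-2\gamma/(2\gamma+1)})$, $\gamma\ge1$. If $m$ has a bounded derivative of order $s\ge 2$, their Theorem 2.1 bounds the mean squared error, up to logarithms, by

$$\max\Big\{n^{-\frac{4\gamma s}{(2\gamma+1)(2s+1)}},\ n^{-\frac{2\gamma-1}{2\gamma+1}}\Big\}.\tag{1.1}$$

This is slower than $n^{-2s/(2s+1)}$ for every finite $\gamma$. To our knowledge the minimax rate in this model has not been found. It cannot be obtained from results that use only a constant bound on the noise variance: we show that with such a bound the minimax rate drops to $n^{-2s/(3s+1)}$, however smooth $f$ is.

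In this paper we find the minimax rate, up to constants, for Hölder densities of every smoothness $\gamma\ge0$. It equals $n^{-2s/(2s+1)}$ if and only if $\gamma\ge s/(s+1)$, so a Lipschitz density suffices for every $s$. Below this threshold, ignorance of the design costs a power of $n$, which we determine. We also improve (1.1) under the original pilot conditions, without assuming that $f$ is smooth. Our estimators differ from the plug-in estimator of Pensky and Vidakovic.

The proofs draw on several earlier ideas. Reciprocal bin counts appear as weights in a polynomial fit in Stone (1982). The density level $n^{-\gamma/(\gamma+d)}$ in dimension $d$, which governs our rates, is known from the work of Patschkowski and Rohde (2016) on density estimation. The lower bound uses moment matching, as in Lepski *et al.* (1999) and, for Poisson mixtures, Wu and Yang (2019). Aronow and Lopatto (2026) combine random design densities, Poissonization and interpolation to obtain lower bounds for variance estimation, and Hou and Li (2026) show that rough designs slow down the estimation of treatment effects. Both papers concern densities bounded away from zero. Here the target is the regression function itself, and the difficulty comes from narrow, noisy peaks of the design inside a region of low density.

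## 2. The estimator and its minimax properties

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $f$ for the density of $X$ and $m(x)=\mathbb E(Y\mid X=x)$. The letters $c,C$ denote positive constants that depend only on the fixed parameters of the model and of the estimator.

For $t>0$, let $\mathcal H(t,L)$ consist of the functions on $\mathbb R^d$ whose partial derivatives of order $\lceil t\rceil-1$ are Hölder continuous with exponent $t-\lceil t\rceil+1$ and constant $L$. Let $\mathcal H(0,L)$ consist of the measurable functions bounded by $L$. By Taylor's formula, for $g\in\mathcal H(t,L)$ and a cube $U$ of side $z$ there is a polynomial $P$ of degree less than $t$ (with $P=0$ if $t=0$) such that

$$\sup_U|g-P|\le CLz^t.\tag{2.1}$$

Fix $s>0$, $\gamma\ge0$, $0\le\alpha\le1$ and $a>0$ with $a\alpha\le2$, and positive constants $L_1,L_2,V_1,V_2$. Let $\mathcal P$ be the class of laws of $(X,Y)$ such that

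**B1.** $m\in\mathcal H(s,L_1)$;

**B2.** $\mathbb E(Y^2\mid X)\le V_1f(X)^\alpha$ almost surely;

**B3.** $|m(x)|^a\le V_2f(x)$ for Lebesgue almost all $x$;

**B4.** $f\in\mathcal H(\gamma,L_2)$.

Conditions A2 and A5 of Pensky and Vidakovic (2001) imply B1–B3 with $d=a=\alpha=1$.

For $0<\kappa\le1$, let $\varepsilon_n(\kappa)$ be the positive solution of

$$n\varepsilon^{2+a+d/s}=(\varepsilon^a\vee\kappa)^\alpha,\tag{2.2}$$

that is,

$$\varepsilon_n(\kappa)=\max\Big\{n^{-\frac{s}{(2+a-a\alpha)s+d}},\ (\kappa^\alpha/n)^{\frac{s}{(2+a)s+d}}\Big\}\le 1.\tag{2.3}$$

Given $\kappa$, put

$$\varepsilon=\varepsilon_n(\kappa),\qquad K=\varepsilon^a\vee\kappa,\qquad N=n\varepsilon^{a+d/s}=K^\alpha/\varepsilon^2\ge1.$$

Let $\ell=\lceil s\rceil-1$, and let $A$ be the smallest power of two with $A\ge1\vee4d\ell^2$. Choose integer powers of two, $h=2^{-J}$ and $w$, such that

$$\varepsilon^{1/s}\le h<2\varepsilon^{1/s},\qquad 4Aw\le(nK)^{-1/d}<8Aw.$$

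Then

$$\big(h/(Aw)\big)^d\ge4^dnKh^d\ge4N.\tag{2.4}$$

Dyadic cubes of sides $w$, $h$ and $Ah$ are called *bins*, *cells* and *blocks*, respectively.

The estimator uses weights $\omega_i\ge0$ that depend only on the design points. For a cell $Q$ put $Z_Q=\sum_{X_i\in Q}\omega_i$. If $Z_Q\ge N$, define

$$T_Q=\frac1{Z_Q}\sum_{X_i\in Q}\omega_iY_i,\qquad \nu_Q(g)=\frac1{Z_Q}\sum_{X_i\in Q}\omega_i\,g(X_i).$$

If $Z_Q<N$, let $T_Q=0$ and let $\nu_Q(g)$ be the value of $g$ at the centre of $Q$. On each block $U$, let $\tilde m$ be the polynomial $P$ of degree at most $\ell$ that minimizes

$$\sum_{Q\subset U}\big(T_Q-\nu_Q(P)\big)^2.$$

Lemma 1 below shows that the minimizer is unique. It vanishes on blocks without observations.

Let $\phi$ be a bounded, compactly supported, orthonormal scaling function on $\mathbb R^d$ such that the kernel $\Phi_J(x,y)=\sum_k\phi_{J,k}(x)\phi_{J,k}(y)$ reproduces polynomials of degree at most $\ell$. Here $\phi_{J,k}(x)=2^{Jd/2}\phi(2^Jx-k)$. A tensor product of Daubechies functions of sufficiently high order will do. The estimator is

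$$\hat m_n(x)=\sum_k\hat c_{J,k}\phi_{J,k}(x),\qquad \hat c_{J,k}=\int\tilde m\,\phi_{J,k}.\tag{2.5}$$

Our first choice of weights gives each occupied bin total weight one. With $n_B$ the number of design points in the bin $B$, it is

$$\omega_i=1/n_B\quad\text{for }X_i\in B.\tag{2.6}$$

**THEOREM 2.1.** *Let $s>0$, $\gamma\ge0$, $0\le\alpha\le1$, $a>0$ and $a\alpha\le2$. Put $\kappa_n=n^{-\gamma/(\gamma+d)}$ and $r_n=\varepsilon_n(\kappa_n)$.*

(i) *The estimator* (2.5)–(2.6) *with $\kappa=\kappa_n$ satisfies, for all $n$,*

$$\sup_{\mathcal P}\ \sup_{x\in\mathbb R^d}\mathbb E\big(\hat m_n(x)-m(x)\big)^2\le Cr_n^2.$$

(ii) *Suppose that $a\alpha<2$, or that $r_n$ equals the first term in* (2.3). *Then for all large $n$,*

$$\inf_{\hat m}\ \sup_{\mathcal P}\mathbb E\big(\hat m(0)-m(0)\big)^2\ge cr_n^2,$$

*where the infimum is over all estimators. In the remaining case this holds with $n^{-\iota}r_n^2$ on the right, for every fixed $\iota>0$.*

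In the model of Pensky and Vidakovic, $d=a=\alpha=1$, the minimax risk therefore has exact order

$$r_n^2=\begin{cases}n^{-\frac{2s}{2s+1}},&\gamma\ge s/(s+1),\\[4pt] n^{-\frac{2s(2\gamma+1)}{(3s+1)(\gamma+1)}},&0\le\gamma<s/(s+1).\end{cases}\tag{2.7}$$

The estimator never uses $L_1,L_2,V_1,V_2$. In the first case of (2.7) it does not use the value of $\gamma$ either, because $K=\varepsilon$.

The loss in the second case is entirely due to $f$ being unknown. Indeed, for $\alpha=1$ the statistic $n^{-1}\sum_i\Phi_J(x,X_i)Y_i/f(X_i)$ has bias $O(2^{-Js})$ and variance $O(2^{Jd}/n)$ under B1–B3 alone.

Two other cases show what the domination conditions contribute. For $\alpha=0$ and $d=a=1$, the rate is $n^{-2s/(3s+1)}$ for every $\gamma$, as stated in Section 1. For $\alpha=1$ and $a=2$, where B3 is the bound that Jensen's inequality gives from B2 on $\{f>0\}$, the rate $n^{-2s/(2s+d)}$ is attainable if and only if $\gamma\ge2s$.

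Knowledge of $s$ can be removed at a logarithmic cost. We do not claim that this cost is always the smallest possible.

**COROLLARY 2.1.** *Let $0<s_0<s_1$ and all parameters of $\mathcal P$ other than $s$ be known. There is one estimator whose mean squared error is at most $Cr_{n/\ln n}^2$ for all large $n$, uniformly over $x$, over $s\in[s_0,s_1]$ and over $\mathcal P$.*

Pensky and Vidakovic do not assume B4 itself, but the existence of a pilot estimator. For $d=1$, their conditions A1 and A3 and the first half of A4 give, after a shift of index, the following.

**B5.** $f\le L_2$, and for each $k\le n$ there is a known kernel $W_k$ such that, with $\hat f_k(x)=k^{-1}\sum_{i\le k}W_k(x,X_i)$ and for all $x,y$,

$$|W_k(x,y)|\le C_1k^{\frac1{2\gamma+1}},\qquad \mathbb EW_k^2(x,X)\le C_2k^{\frac1{2\gamma+1}},\qquad \mathbb E\big(\hat f_k(x)-f(x)\big)^2\le C_3k^{-\frac{2\gamma}{2\gamma+1}}.$$

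Under B5 we take $\kappa=\delta_n=n^{-\gamma/(2\gamma+1)}$, $k=\lfloor n/2\rfloor$, $K'=8AK$, and the weights

$$\omega_i=\omega(X_i)\mathbf 1(i>k),\qquad \omega(x)=\frac{K'}{\hat f_k(x)\vee K'}.\tag{2.8}$$

**THEOREM 2.2.** *Let $d=a=\alpha=1$, $s>0$ and $\gamma>0$, and put*

$$\rho_n^2=\varepsilon_n^2(\delta_n)=\begin{cases}n^{-\frac{2s}{2s+1}},&\gamma\ge s,\\[4pt] n^{-\frac{2s(3\gamma+1)}{(3s+1)(2\gamma+1)}},&\gamma<s.\end{cases}$$

(i) *Under* B1–B3 *and* B5, *the estimator* (2.5) *with weights* (2.8) *satisfies $\sup_x\mathbb E(\hat m_n(x)-m(x))^2\le C\rho_n^2$ for $n\ge2$.*

(ii) *There are symmetric kernels $W_k$ and constants $C_1,C_2,C_3$ such that, for all large $n$, every estimator of $m(0)$ has mean squared error at least $c\rho_n^2$ under some law satisfying* B1–B3 *and* B5.

The class in part (ii) depends on $n$, since B5 is imposed only for $k\le n$.

Because $(3\gamma+1)(2s+1)>2\gamma(3s+1)$, the bound $\rho_n^2$ is smaller than (1.1) by a power of $n$ for all $s$ and $\gamma$. For example, let $s=2$ and $\gamma=1$. The bound of Pensky and Vidakovic is $n^{-1/3}(\ln n)^{-2}$. Theorem 2.2 gives $n^{-16/21}$ under their assumptions, and Theorem 2.1 gives $n^{-4/5}$ if $f$ is Lipschitz.

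## 3. Proof of Theorem 2.1

Lemmas 1–3 give the upper bound and Lemmas 4–7 give the lower bound. For a cell $Q$ write $M_Q=\sup_Q|m|$.

**LEMMA 1.** (a) *For every block $U$ and every polynomial $P$ of degree at most $\ell$,*

$$\sup_U|P|\le2\max_{Q\subset U}|\nu_Q(P)|.$$

(b) *Under* B1 *and* B3 *there is a constant $C_0$ with the following property. If $M_Q\ge C_0\varepsilon$, then $Q$ contains a dyadic cube $Q'$ of side $h/A$ on which $f\ge(M_Q/3)^a/V_2$ almost everywhere.*

**PROOF OF LEMMA 1.** Let $P\ne0$ have supremum norm $\|P\|$ on a cube of side $z$. By Markov's inequality for polynomials, each first partial derivative of $P$ is bounded there by $2\ell^2\|P\|/z$. Divide the cube into $A^d$ equal subcubes, and take one whose closure contains a maximizer of $|P|$. On this subcube $P$ varies by at most $2d\ell^2\|P\|/A\le\|P\|/2$. Hence $P$ has constant sign on it and $|P|\ge\|P\|/2$. Since $\nu_Q$ is an average over points of $Q$, part (a) follows.

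For (b), use (2.1) to find $P$ with $\sup_Q|m-P|\le C\varepsilon$. For large $C_0$ this error is at most $M_Q/10$. On the subcube of $Q$ just described, $|m|\ge0.45M_Q-0.1M_Q\ge M_Q/3$. Now apply B3. ∎

**LEMMA 2.** *Assume* B1 *and* B2. *For any nonnegative weights that depend only on the design,*

$$\sup_x\mathbb E\big(\hat m_n(x)-m(x)\big)^2\le C\Big(\varepsilon^2+\sup_Q\Delta_1(Q)+\sup_Q\Delta_2(Q)\Big),$$

*where*

$$\Delta_1(Q)=\mathbb E\Big[\frac{\mathbf 1(Z_Q\ge N)}{Z_Q^2}\sum_{X_i\in Q}\omega_i^2f(X_i)^\alpha\Big],\qquad\Delta_2(Q)=M_Q^2\,\mathbb P(Z_Q<N).$$

**PROOF OF LEMMA 2.** Put $e_Q=T_Q-\nu_Q(m)$. Conditioning on the design gives $\mathbb Ee_Q^2\le V_1\Delta_1(Q)+\Delta_2(Q)$.

On a block $U$, choose $P$ of degree at most $\ell$ with $\sup_U|m-P|\le C\varepsilon$. The vector $(\nu_Q(\tilde m-P))_{Q\subset U}$ is an orthogonal projection of $(T_Q-\nu_Q(P))_{Q\subset U}$. By Lemma 1(a),

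$$\sup_U|\tilde m-P|^2\le4\sum_{Q\subset U}\big(|e_Q|+C\varepsilon\big)^2.$$

The sum has $A^d$ terms, so the assertion holds with $\tilde m$ in place of $\hat m_n$. Next,

$$\hat m_n(x)-m(x)=\int\Phi_J(x,y)(\tilde m-m)(y)\,dy+\Big(\int\Phi_J(x,y)m(y)\,dy-m(x)\Big).$$

The kernel vanishes for $|x-y|>Ch$, and $\int|\Phi_J(x,y)|\,dy\le C$. Minkowski's inequality bounds the first term in mean square. The second term is $O(h^s)=O(\varepsilon)$ by (2.1) and polynomial reproduction. ∎

**LEMMA 3.** *Under* B1–B4, *with $\kappa=\kappa_n$ and weights* (2.6), *every cell satisfies $\Delta_1(Q)+\Delta_2(Q)\le C\varepsilon^2$.*

**PROOF OF LEMMA 3.** Here $Z=Z_Q$ is the number of occupied bins in $Q$.

*The term $\Delta_1$.* For a bin $B$ put $\mu_B=n\mathbb P(X\in B)$. On polynomials of bounded degree, the supremum and the average of $|P|$ over a cube are equivalent norms, uniformly in the cube. With (2.1) this gives

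$$\sup_Bf\le C\Big(w^{-d}\int_Bf+w^\gamma\Big)\le CK(1+\mu_B),\tag{3.1}$$

because $w^{-d}\le CnK$ and $w^\gamma\le(n\kappa_n)^{-\gamma/d}=\kappa_n\le K$.

Let $\xi_B=(1+\mu_B)/n_B$ if $n_B\ge1$, and $\xi_B=0$ otherwise. Since $\alpha\le1$,

$$\sum_{X_i\in Q}\omega_i^2f(X_i)^\alpha\le CK^\alpha\sum_{B\subset Q}\xi_B\le CK^\alpha Z^{1/2}\Big(\sum_{B\subset Q}\xi_B^2\Big)^{1/2}.\tag{3.2}$$

We claim that $\mathbb E\xi_B^2\le C\,\mathbb P(n_B\ge1)$. If $\mu_B\le1$, this holds because $\xi_B\le2$. If $\mu_B>1$, then $\mathbb P(n_B\ge1)\ge1-e^{-1}$, and the binomial law of $n_B$ gives

$$\mathbb E\xi_B^2\le6(1+\mu_B)^2\,\mathbb E\frac1{(n_B+1)(n_B+2)}\le\frac{6(1+\mu_B)^2}{\mu_B^2}\le24.$$

Thus $\mathbb E\sum_B\xi_B^2\le C\mu$, where $\mu=\mathbb EZ$. We may assume that $\mu>0$.

The occupancy indicators of distinct bins have nonpositive covariance, since $(1-p-p')^n\le(1-p)^n(1-p')^n$ for their probabilities $p,p'$. Hence $\operatorname{Var}Z\le\mu$, and Chebyshev's inequality gives

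$$\mathbb E\big[Z^{-1}\mathbf 1(Z\ge1)\big]\le2/\mu+\mathbb P(Z<\mu/2)\le6/\mu.$$

Now use (3.2), the bound $Z^{-3/2}\le N^{-1}Z^{-1/2}$ on $\{Z\ge N\}$, and the Cauchy–Schwarz inequality:

$$\Delta_1(Q)\le CK^\alpha N^{-1}(6/\mu)^{1/2}(C\mu)^{1/2}\le C\varepsilon^2.$$

*The term $\Delta_2$.* We may assume that $M_Q\ge C_0\varepsilon$. By (2.4), the cube $Q'$ of Lemma 1(b) contains at least $G=2\lceil N\rceil$ bins. It therefore contains $G$ disjoint unions of bins, each of volume at least $|Q'|/(2G)$. The expected number of design points in each union is at least

$$cnh^dM_Q^a/N\ge c(M_Q/\varepsilon)^a.$$

If $Z<N$, more than half of the unions are empty. Markov's inequality gives

$$\Delta_2(Q)\le2M_Q^2\exp\{-c(M_Q/\varepsilon)^a\}\le C\varepsilon^2.\qquad∎$$

We turn to the lower bound. Write $H^2(F,F')=\int(\sqrt F-\sqrt{F'})^2$ for the squared Hellinger distance. It is jointly convex, it is subadditive over product measures, and it is at most $\int(F-F')^2/F$. The two error probabilities of any test between $F$ and $F'$ sum to at least $1-H(F,F')$; see Tsybakov (2009), Chapter 2.

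Fix a $C^\infty$ function $\psi$ with $0\le\psi\le1$ that is supported in $[-1,1]^d$ and equals one on $I=[-1/2,1/2]^d$. Fix also a compactly supported $C^\infty$ density $f_0\in\mathcal H(\gamma,L_2/2)\cap\mathcal H(0,L_2/2)$ that vanishes on $[-1,1]^d$. A dilated and translated bump has these properties.

From now until the end of Lemma 7, $h$ and $w$ are not rounded to powers of two. Given $\varepsilon$, put

$$h=\varepsilon^{1/s},\qquad\eta=\varepsilon^a,\qquad t=\beta\eta^{\alpha/2},\qquad g(x)=\tau\varepsilon\psi(x/h).\tag{3.3}$$

Here $\beta>0$ is a constant with $2\beta^2\le V_1$ and $\beta\le2^{-d-1}$. The constant $\tau\in(0,\beta/8]$ is so small that $g\in\mathcal H(s,L_1)$ and $2\tau^a\le V_2$. Constants $C$ below may depend on $\beta$ but not on $\tau$.

**LEMMA 4.** *Let $\varepsilon$ be the first term in* (2.3). *For large $n$ there are two laws satisfying* B1–B3 *and $|m|\le1$, with design density proportional to $f_0+\eta\psi$, such that every estimator of $m(0)$ has mean squared error at least $c\varepsilon^2$ under one of them.*

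**PROOF OF LEMMA 4.** Take $m=0$ or $m=g$. For $X\in I$, let $Y=\pm t$ with probabilities $(1\pm m(X)/t)/2$, and let $Y=0$ otherwise. This is possible because $a\alpha\le2$ implies $|g|\le t$. For large $n$, the function $g$ is supported in $I$ and $\eta/2\le f\le\eta$ on $I$. Hence B1–B3 hold. The squared Hellinger distance between the two samples is at most

$$n\,\mathbb Eg^2(X)/t^2\le C\tau^2n\varepsilon^{2+a-a\alpha+d/s}=C\tau^2.$$

For small $\tau$ this is at most $1/4$. The two values of $m(0)$ differ by $\tau\varepsilon$, so the testing bound gives the assertion. ∎

The second term in (2.3) requires mixtures over designs. The next two lemmas are the tools for comparing them.

**LEMMA 5.** *Let $D\ge1$ be an integer and $R\ge1$. There are real numbers $c_z$, indexed by a finite subset of $[1,2]\times[0,R]$, such that $\sum_z|c_z|\le2(4e)^{2D}/R$ and*

$$\sum_zc_zP(z)=P(0,1)-P(0,0)$$

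*for every polynomial $P(u,v)$ of degree at most $D$. In particular, $\sum_zc_z=0$.*

**PROOF OF LEMMA 5.** Let $l_0,\dots,l_D$ be the Lagrange polynomials for the nodes $0,1/D,\dots,1$. On the complex unit disc,

$$\sum_{i=0}^D\max_{|y|\le1}|l_i(y)|\le\sum_{i=0}^D\frac{(2D)^D}{i!\,(D-i)!}=\frac{(4D)^D}{D!}\le(4e)^D.$$

For $z=(1+i/D,\,Rj/D)$ put $c_z=l_i(-1)\big(l_j(1/R)-l_j(0)\big)$. The identity follows from the interpolation formula. The maximum principle, applied to $(l_j(y)-l_j(0))/y$, gives $|l_j(1/R)-l_j(0)|\le2R^{-1}\max_{|y|\le1}|l_j(y)|$. The bound on $\sum|c_z|$ follows. ∎

Let $\mathbb P_*$ be the law of a Poisson process with integrable intensity $2n\lambda_*>0$. For a real function $\lambda$ with $\lambda/\lambda_*$ bounded, define

$$\mathcal L(\lambda)=\exp\Big\{-2n\int(\lambda-\lambda_*)\Big\}\prod\frac\lambda{\lambda_*},\qquad\|\lambda\|^2=2n\int\frac{\lambda^2}{\lambda_*},$$

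where the product is over the points of the process. If $\lambda\ge0$, then $\mathcal L(\lambda)$ is the $\mathbb P_*$-density of the process with intensity $2n\lambda$. The following identity is a standard case of the Fock space isometry (Last and Penrose (2011)).

**LEMMA 6.** *For finitely many real numbers $b_j$ and functions $\lambda_j$ as above,*

$$\mathbb E_*\Big(\sum_jb_j\mathcal L(\lambda_j)\Big)^2=\sum_{i=0}^\infty\frac1{i!}\Big\|\sum_jb_j(\lambda_j-\lambda_*)^{\otimes i}\Big\|^2,\tag{3.4}$$

*with Hilbert tensor norms on the right. If $\lambda,\lambda'\ge0$, then $H^2(\mathcal L(\lambda),\mathcal L(\lambda'))\le2n\int(\sqrt\lambda-\sqrt{\lambda'})^2$.*

**PROOF OF LEMMA 6.** For bounded $z$, conditioning on the number of points gives $\mathbb E_*\prod z=\exp\{2n\int(z-1)\lambda_*\}$. Consequently,

$$\mathbb E_*\mathcal L(\lambda)\mathcal L(\lambda')=\exp\langle\lambda-\lambda_*,\lambda'-\lambda_*\rangle.$$

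Expanding the exponential proves (3.4). The same formula shows that the Hellinger affinity is $\exp\{-n\int(\sqrt\lambda-\sqrt{\lambda'})^2\}$, which gives the second assertion. ∎

**LEMMA 7.** *Let $a\alpha<2$, $K=n^{-b}$ with $0\le b<1$, $\varepsilon=\varepsilon_n(K)$ and $w=(nK)^{-1/d}$. Suppose that $\varepsilon^a<K$ for $n\ge2$. For large $n$ there is a finite family of laws, satisfying* B1–B3 *and $|m|\le1$, over which every estimator of $m(0)$ has maximal mean squared error at least $c\varepsilon^2$. Their design densities are $f=\tilde f/\int\tilde f$, where*

$$\tilde f(x)=f_0(x)+\eta\psi(x)+\beta K\sum_{j\in\mathbb Z^d}u_j\psi(x/w-j),\qquad0\le u_j\le2,\qquad1\le\int\tilde f\le2.\tag{3.5}$$

**PROOF OF LEMMA 7.** We put peaks of height of order $K$ at random places on a background of height $\eta$. The responses in the peaks are chosen to mask the information carried by the less noisy background.

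Use the notation (3.3), and set

$$\theta=\eta/K,\qquad R=t/(\theta\varepsilon),\qquad\zeta^2=\tau^2\varepsilon^2/K^\alpha.$$

Both $1/\theta$ and $t/\varepsilon$ grow as positive powers of $n$; for the latter we use $a\alpha<2$. By (2.2),

$$(h/w)^d=nKh^d=\frac{K^\alpha}{\theta\varepsilon^2}\to\infty,\qquad(h/w)^d\,\theta\zeta^2=\tau^2.\tag{3.6}$$

Take $D=\lfloor c_*\ln n\rfloor$ with $c_*>0$ so small that $2(4e)^{2D}\le t/\varepsilon$ for large $n$. The coefficients of Lemma 5 then satisfy

$$\sum_z|c_z|\le\theta.\tag{3.7}$$

*Local intensities.* Let $\mathcal J$ be the set of $j\in\mathbb Z^d$ for which $B_j=wj+w[-1/2,1/2)^d$ meets $[-h,h]^d$. Then $|\mathcal J|\le C(h/w)^d$. For $j\in\mathcal J$, the function $\psi_j(x)=\psi(x/w-j)$ equals one on $B_j$ and, for large $n$, is supported in $I$.

Fix $j\in\mathcal J$. Consider points $(x,\sigma,k)$ with $\psi_j(x)>0$, $\sigma\in\{-1,1\}$ and $k\in\{0,1\}$. Integrals are taken with respect to Lebesgue measure times counting measure. Such a point represents the observation $(x,y)$, where

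$$y=\sigma t\ \text{ if }k=0,\qquad y=\sigma T(x)\ \text{ if }k=1,\qquad T(x)=\beta\big(\eta+\beta K\psi_j(x)\big)^{\alpha/2}\ge t.$$

Define

$$p=\frac\eta2\mathbf 1_{B_j}\mathbf 1(k=0),\qquad p_0=\frac{\sigma\eta g}{2t}\mathbf 1_{B_j}\mathbf 1(k=0),\qquad p_1=\frac{\sigma\eta g}{2T}\mathbf 1_{B_j}\mathbf 1(k=1),$$

$$q=\frac{\beta K\psi_j}4,\qquad q_1=\frac{\sigma\beta K\psi_jg}{2T}\mathbf 1(k=1),$$

and

$$\lambda_{u,v}=p+uq+v(p_0-p_1),\qquad\lambda'_{u,v}=\lambda_{u,v}+p_1+uq_1,\qquad\lambda_*=\lambda_{1,0}=p+q.$$

Since $\tau\le\beta/8$,

$$R(|p_0|+|p_1|)\le\tfrac12\tau K\mathbf 1_{B_j}\le q/4,\qquad|q_1|\le2(\varepsilon/t)\,q.\tag{3.8}$$

Hence, for large $n$ and $z\in[1,2]\times[0,R]$, we have $\lambda_z\ge3\lambda_*/4$ and $\lambda_z'\ge0$. Also $p+p_0\ge0$.

Summation over $(\sigma,k)$ gives the following marginals and conditional means.

| Intensity | Marginal in $x$ | Mean of $y$ given $x$ |
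|---|---|---|
| $p$ | $\eta\mathbf 1_{B_j}$ | $0$ |
| $\lambda_{u,v}$ | $\eta\mathbf 1_{B_j}+u\beta K\psi_j$ | $0$ |
| $p+p_0$ | $\eta\mathbf 1_{B_j}$ | $g(x)$ |
| $\lambda'_{u,v}$ | $\eta\mathbf 1_{B_j}+u\beta K\psi_j$ | $g(x)$ |

*Two priors.* Let $c_z^+$ and $c_z^-$ be the positive and negative parts of $c_z$. They have equal sums. Put $\pi=(1-\theta)/(1+\sum_zc_z^+)$. Select one intensity for each $j\in\mathcal J$, independently, as follows.

- Under prior 0, select $p$, $\lambda_{1,0}$ and $\lambda_z$ with probabilities $\pi$, $\theta$ and $\pi c_z^+$.
- Under prior 1, select $p+p_0$, $\lambda'_{1,0}$ and $\lambda'_z$ with probabilities $\pi$, $\theta$ and $\pi c_z^-$.

Map the selected intensities to measures in $(x,y)$ and add them. Add one further component, with $y=0$ and marginal $f_0+\eta\psi-\eta\sum_{j\in\mathcal J}\mathbf 1_{B_j}$. This marginal is nonnegative and vanishes on the support of $g$.

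The total measure has a marginal $\tilde f$ of the form (3.5), and its mass is $1+O(\eta+Kh^d)=1+o(1)$. Normalize it to obtain a law of $(X,Y)$. By the table, $m=0$ under prior 0 and $m=g$ under prior 1, so B1 holds and $|m|\le 1$. Condition B3 holds because $f\ge\eta/2$ on $I$. Points with $k=1$ occur in component $j$ only if $u_j\ge1$. Therefore $Y^2\le\beta^2\tilde f(X)^\alpha\le V_1f(X)^\alpha$, which gives B2.

*Comparison of one component.* Suppose that each component is observed separately, as a Poisson process with $2n$ times the selected intensity. Under the two priors, component $j$ has the $\mathbb P_*$-densities

$$F_0=\pi\mathcal L(p)+\theta+\pi\sum_zc_z^+\mathcal L(\lambda_z),$$

$$F_1=\pi\mathcal L(p+p_0)+\theta\mathcal L(\lambda'_{1,0})+\pi\sum_zc_z^-\mathcal L(\lambda'_z).$$

We compare both with the probability density

$$F=\pi\mathcal L(p+p_0)+\theta+\pi\sum_zc_z^-\mathcal L(\lambda_z).$$

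We have $nKw^d=1$, $\lambda_*\ge q$ and $T^2\ge\beta^2(\beta K\psi_j)^\alpha$. Since $\alpha\le1$, it follows that

$$\|q\|^2\le2^{d+1}\beta\le1,\qquad\|p_1\|^2\le\frac{Cnw^d\eta^2\tau^2\varepsilon^2}{K^{1+\alpha}}=C\theta^2\zeta^2,\qquad\|q_1\|^2=4n\int\frac{\beta K\psi_jg^2}{T^2}\,dx\le C\zeta^2.\tag{3.9}$$

Joint convexity, Lemma 6, (3.7) and the bound $\lambda_z\ge3\lambda_*/4$ yield

$$H^2(F,F_1)\le2\theta\cdot\tfrac43\big(\|p_1\|+2\|q_1\|\big)^2\le C\theta\zeta^2.\tag{3.10}$$

Next, $F-F_0=\pi(E_1+E_2)$, where

$$E_1=\mathcal L(p+p_0)-\mathcal L(\lambda_{0,1}),\qquad E_2=\mathcal L(\lambda_{0,1})-\mathcal L(\lambda_{0,0})-\sum_zc_z\mathcal L(\lambda_z).$$

The function $\lambda_{0,1}$ may take negative values, which (3.4) allows. By (3.8) and (3.9), every argument $\lambda$ of $\mathcal L$ in this display satisfies $\|\lambda-\lambda_*\|\le2$.

The two arguments in $E_1$ differ by $p_1$. Telescoping the tensor powers in (3.4) gives

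$$\mathbb E_*E_1^2\le\|p_1\|^2\sum_{i\ge1}\frac{i^24^{i-1}}{i!}\le C\theta^2\zeta^2.$$

The tensor $(\lambda_{u,v}-\lambda_*)^{\otimes i}$ is a polynomial of degree at most $i$ in $(u,v)$. By Lemma 5, all terms with $i\le D$ vanish in the expansion (3.4) for $E_2$. Hence

$$\mathbb E_*E_2^2\le(2+\theta)^2\sum_{i>D}\frac{4^i}{i!}.$$

Since $D=\lfloor c_*\ln n\rfloor$, this tends to zero faster than any power of $n$. In particular, it is at most $\theta^2\zeta^2$ for large $n$. As $F_0\ge\theta$, we obtain

$$H^2(F_0,F)\le\theta^{-1}\mathbb E_*(F-F_0)^2\le C\theta\zeta^2.\tag{3.11}$$

*Comparison of the samples.* Under either prior the components are independent, and the additional component has the same law under both. By (3.10), (3.11) and (3.6), the squared Hellinger distance between the two full Poisson experiments is at most $C|\mathcal J|\theta\zeta^2\le C\tau^2$. Fix $\tau$ so that this is at most $1/4$. Every test then has an error probability of at least $1/4$ under one of the priors.

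Given the selected intensities, the total number of points is Poisson with mean at least $2n$. It is therefore smaller than $n$ with probability $o(1)$, uniformly. When it is at least $n$, choose $n$ of the points at random without replacement. They yield an independent sample from the normalized law.

Apply any estimator $\hat m(0)$ to this sample, and decide for prior 1 if $\hat m(0)\ge\tau\varepsilon/2$. Since $g(0)=\tau\varepsilon$, some law in the family satisfies

$$\mathbb P\big(|\hat m(0)-m(0)|\ge\tau\varepsilon/2\big)\ge1/4-o(1).\qquad∎$$

**PROOF OF THEOREM 2.1.** Part (i) follows from Lemmas 2 and 3.

For (ii), the design density in Lemma 4 satisfies B4 for large $n$, since $\eta\to0$. This settles the case in which $r_n$ is the first term in (2.3).

Otherwise (2.2) forces $r_n^a<\kappa_n$. If $a\alpha<2$, apply Lemma 7 with $K=\kappa_n$. The translates $\psi(\cdot-j)$ have bounded overlap, and $Kw^{-\gamma}=1$. Hence the last term of $\tilde f$ in (3.5) lies in $\mathcal H(\gamma,C'\beta)$, where $C'$ depends only on $\psi$, $d$ and $\gamma$. For small $\beta$ and large $n$, all laws in the family satisfy B4. This gives the bound $cr_n^2$.

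Finally, let $a\alpha=2$. The laws constructed for an exponent $a'<a$ have $|m|\le1$, so they also satisfy B3 with exponent $a$. The power of $n$ in $r_n$ is continuous in $a$. Taking $a'$ close to $a$ proves the last assertion. ∎

## 4. Proofs of Theorem 2.2 and Corollary 2.1

**PROOF OF THEOREM 2.2.** For (i), it suffices by Lemma 2 to bound $\Delta_1$ and $\Delta_2$ for the weights (2.8). Put $\xi(x)=1+|\hat f_k(x)-f(x)|/K'$.

By B5, the bias of $\hat f_k(x)$ is at most $C_3^{1/2}\delta_k$ in absolute value. Since $k^{1/(2\gamma+1)}=k\delta_k^2$, expanding the fourth central moment gives

$$\mathbb E\big(\hat f_k(x)-\mathbb E\hat f_k(x)\big)^4\le3C_2^2\delta_k^4+4C_1^2C_2\delta_k^6.$$

As $\delta_k\le C\delta_n\le CK'$, we conclude that

$$\sup_x\mathbb E\xi^4(x)\le C.\tag{4.1}$$

*The term $\Delta_1$.* Let $\omega^0=K'/(f\vee K')$. The definitions give

$$\omega f\le K'\xi,\qquad\omega^0/\xi\le\omega\le\omega^0\xi.$$

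Let $\langle\cdot\rangle$ denote the average over the points $X_i\in Q$, $i>k$, with weights proportional to $\omega^0(X_i)$. On $\{Z_Q\ge N\}$, the inequalities of Jensen and Hölder yield

$$\frac1{Z_Q^2}\sum_{X_i\in Q}\omega_i^2f(X_i)\le\frac{K'}N\,\frac{\langle\xi^2\rangle}{\langle1/\xi\rangle}\le\frac{K'}N\langle\xi^2\rangle\langle\xi\rangle\le\frac{K'}N\langle\xi^3\rangle.$$

The points and weights of this average are independent of the random function $\xi$. Conditioning on them and using (4.1), we obtain $\Delta_1(Q)\le CK/N=C\varepsilon^2$.

*The term $\Delta_2$.* We may assume that $M_Q\ge C_0\varepsilon$. Almost everywhere on the interval $Q'$ of Lemma 1(b),

$$\frac1{\omega f}\le\frac1{K'}+\frac\xi f\le\frac1{8A\varepsilon}+\frac{3V_2\xi}{M_Q}.$$

Let $\bar\xi$ be the Lebesgue average of $\xi$ over $Q'$. By (4.1), the event $\{3V_2\bar\xi/M_Q>1/(8A\varepsilon)\}$ has probability at most $C\varepsilon^2/M_Q^2$. Outside this event, Jensen's inequality gives

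$$\mathbb E(Z_Q\mid X_1,\dots,X_k)\ge\frac n2\int_{Q'}\omega f\ge\frac n2\cdot\frac hA\cdot4A\varepsilon\ge2N.$$

Conditionally on $X_1,\dots,X_k$, the variable $Z_Q$ is a sum of independent terms with values in $[0,1]$. Outside the exceptional event, Chernoff's inequality therefore bounds the conditional probability of $\{Z_Q<N\}$ by $e^{-N/4}$. Since $N\ge1/\varepsilon$ and $M_Q\le V_2L_2$,

$$\Delta_2(Q)\le C\varepsilon^2+Ce^{-1/(4\varepsilon)}\le C\varepsilon^2.$$

This proves (i).

For (ii), let $W$ be bounded, even and compactly supported, with $\int W=1$ and vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$. Put

$$W_k(x,y)=k^{1/(2\gamma+1)}W\big(k^{1/(2\gamma+1)}(x-y)\big).$$

If $\gamma\ge s$, use the laws of Lemma 4. If $\gamma<s$, then $\rho_n<\delta_n$, and we use the laws of Lemma 7 with $K=\delta_n$. In both cases the lower bound is $c\rho_n^2$, and it remains to check B5.

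For large $n$, each of these design densities is bounded by $L_2$. This gives the first two kernel bounds in B5, and shows that $\operatorname{Var}\hat f_k(x)\le C\delta_k^2$. Each density is also the sum of a function in $\mathcal H(\gamma,L_2)$ and a function bounded by $C\delta_n$. For $k\le n$, the bias of $\hat f_k(x)$ is therefore at most $C\delta_k+C\delta_n\le C\delta_k$. Thus B5 holds with constants that do not depend on $n$. ∎

**PROOF OF COROLLARY 2.1.** We combine the median device of Nemirovsky and Yudin (1983) with the method of Lepski (1990), in the interval form of Goldenshluger and Nemirovski (1997). Write $r_n(s)$ to show the dependence on $s$, and use the degree $\ell=\lceil s_1\rceil-1$ throughout.

Lemmas 1–3 use B1 only through approximation by polynomials of degree at most $\ell$ on cubes of bounded side $z$. An error bound $Cz^s$ on such cubes implies a bound $Cz^{s'}$ for every $s'\le s$. The constants in these lemmas can be chosen uniformly over $[s_0,s_1]$. Hence there is a known constant $C_*$ such that the estimator tuned to any $s'\in[s_0,s]$ and computed from $k$ observations has mean squared error at most $C_*r_k^2(s')$. Moreover, the first inequality in (3.1), applied to unit cubes, bounds $f$. By B3 we then have $|m|\le M_0$ for a known constant $M_0$.

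Form $G=\lceil16\ln n\rceil$ disjoint subsamples of size $k=\lfloor n/G\rfloor$, and fix $x$. For each grid point $s'=s_0+i/\ln n\le s_1$, $i=0,1,\dots$, take the median of the $G$ estimates of $m(x)$ tuned to $s'$. Let $I_{s'}$ be the closed interval of radius $2C_*^{1/2}r_k(s')$ around this median. For $s'\le s$, the inequalities of Chebyshev and Hoeffding give

$$\mathbb P\big(m(x)\notin I_{s'}\big)\le e^{-G/8}\le n^{-2}.$$

Let $\hat s$ be the largest grid point for which $\bigcap_{s'\le\hat s}I_{s'}$ is nonempty. The estimate is the midpoint of this intersection, truncated to $[-M_0,M_0]$.

Let $s_-$ be the largest grid point not exceeding $s$. With probability at least $1-C/n$, both the midpoint and $m(x)$ lie in $I_{s_-}$. The mean squared error is therefore at most $Cr_k^2(s_-)+CM_0^2/n$. The exponent of $k$ in $r_k(s)$ is Lipschitz in $s$, so $r_k(s_-)\le Cr_k(s)$. Since $r_k^2(s)\ge1/n$ and $k$ is of order $n/\ln n$, the corollary follows. ∎
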